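# Convergence and nonconvergence of SMART in average-reward semi-Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper resolves the convergence question for SMART, a model-free algorithm for average-reward semi-Markov decision processes (SMDPs) introduced in 1997. We show that the published algorithm is not convergent. In a fixed two-state problem, for every square-summable stepsize sequence and every exploration schedule decreasing to zero, it keeps a suboptimal greedy policy forever with positive probability. Stepsizes $m^{-\theta}$ indexed by visit counts, with $\theta\in(1/2,1)$, also fail. We then prove that the same update equations converge almost surely in every finite communicating SMDP if each stepsize equals the algorithmic time elapsed since the entry was last updated. We obtain the exact order of the error in the reward rate and a sharp condition for convergence of the values to a single solution of the optimality equation. The analysis adapts the separation of the constant direction that Yu, Wan, and Sutton use for RVI Q-learning.

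## 1 Introduction

In an SMDP, actions take random amounts of time, and a natural objective is the long-run reward per unit time. One of the first model-free reinforcement learning methods for this objective is SMART, the semi-Markov average reward technique of Mahadevan et al. [11] and Das et al. [7], developed for production and maintenance control. Like Schwartz's R-learning [13], SMART maintains state-action values and an estimate of the optimal reward rate. Its estimate is distinctive: it is the total reward divided by the total time, over the steps on which the agent acted greedily. The exploration probability is decreased to zero. We study the tabular form of the algorithm.

SMART was introduced without a convergence proof (see the account in [18, Sec. 1]), and to our knowledge the question has remained open. Gosavi [9] analyzed a modified algorithm for problems with a state that is recurrent under all policies. Experiments in [17] found that SMART can settle on a policy that is wrong in several states. Shtossel et al. [15] recently questioned its estimator for nonstationary rewards and durations; our results concern the standard stationary model.

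Convergence is known for a different family of algorithms, based on relative value iteration (RVI). This line runs from Abounadi, Bertsekas, and Borkar [1], through Wan, Naik, and Sutton [18], to the SMDP results of Yu, Wan, and Sutton [19]. It requires the rate estimate to be a function of the value table and every state-action pair to be updated with positive frequency. SMART meets neither requirement. Its estimate depends on the whole trajectory, and its vanishing exploration gives nongreedy pairs frequency zero.

Our starting point is nevertheless the main idea of [19]. There, the value dynamics are split into a part that ignores additive constants and a scalar motion along the constant vector. The scalar motion is self-regulating because the rate estimate increases under translation of the table. We show that SMART has an indirect form of this feedback. When its estimate is too low, the table rises, the greedy actions earn a matching surplus, and this surplus raises the estimate. Exploration, however, leaves a residual drift of the order of the exploration probability. The drift is harmless if all entries are updated at the same rate. Otherwise it can hide a better action forever.

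Unequal update rates are known to matter in average-reward learning. Chen [6] showed that they can bias the limit of an average-reward Q-learning iteration. Antrobius and Zhang [2], following up on [3], showed that they can destabilize off-policy differential temporal-difference learning. Those results concern a fixed behavior policy. In our examples the algorithm creates the imbalance itself, and the error persists although the drift causing it tends to zero.

The main contributions are as follows:

- **(i)** We show that no choice of square-summable stepsizes and decreasing exploration makes the published algorithm convergent, and that polynomial visit-count stepsizes do not repair it (Thm. 3.1). Irreducibility does not help the published algorithm either (Prop. 3.1).
- **(ii)** With elapsed-time stepsizes, we prove that SMART finds the optimal reward rate and optimal policies in every finite communicating SMDP (Thm. 3.2). One schedule works for all such SMDPs, and no holding-time estimates are needed.
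- **(iii)** We give a sharp condition under which the value table converges to a single point (Thm. 3.3).

Section 2 describes the model and the algorithm. Section 3 states the results, Sec. 4 proves them, and Sec. 5 discusses what remains open.

**Notation:** $\mathbb 1\{E\}$ is the indicator of $E$, and $\mathbf 1$ is the all-ones vector. We write $\|q\|=\max_i|q(i)|$ and $\operatorname{sp}(q)=\max_i q(i)-\min_i q(i)$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and "a.s." means almost surely.

## 2 Average-Reward SMDPs and SMART

### 2.1 Model and Known Results

Let $\mathcal S$ be a finite state space, $\mathcal A(s)$ the finite set of actions at $s$, and $\mathcal I$ the set of state-action pairs. Applying $i\in\mathcal I$ produces a next state $S'$, a holding time $\tau\ge0$, and a reward $R$, with a joint law depending only on $i$. Write $r_i=\mathbb E R$, $t_i=\mathbb E\tau$, and $P_iv=\mathbb E\,v(S')$. Let $t_{\min}$ and $t_{\max}$ be the extreme values of $t_i$. An MDP is an SMDP with $\tau\equiv1$.

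**Assumption 2.1.** The SMDP is communicating: every state can be reached from every other under some policy. For each pair, $R$ and $\tau$ have finite variance, and $t_i>0$.

For $q\in\mathbb R^{\mathcal I}$ and $\rho\in\mathbb R$, put $v_q(s)=\max_a q(s,a)$ and
$$h^o(q)(i)=P_iv_q-q(i),\qquad h_\rho(q)(i)=r_i-\rho t_i+h^o(q)(i).$$
We use the following known facts, the first three under Assum. 2.1.

- **(F1)** The optimal reward rate $r^*$ is independent of the initial state. The set $\mathcal Q=\{q:h_{r^*}(q)=0\}$ is nonempty, and every stationary policy that is greedy for some $q\in\mathcal Q$ is optimal ([14]; [19, Sec. 3.1]).
- **(F2)** For each $\rho$, there are $\lambda(\rho)\in\mathbb R$ and $q$ with $h_\rho(q)=\lambda(\rho)\mathbf 1$. This is (F1) for the MDP with rewards $r_i-\rho t_i$.
- **(F3)** The zeros of $h^o$ are the constant vectors [19, Lem. 3.1].
- **(F4)** If $T$ is nonexpansive for $\|\cdot\|$ and has a fixed point, every solution of $\dot x=T(x)-x$ converges to a fixed point [5].

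Directly from the definitions,
$$\|h_\rho(q)-h_{\rho'}(q')\|\le \operatorname{sp}(q-q')+t_{\max}|\rho-\rho'|,\tag{2.1}$$
$$h_\rho(q)(i)\le h_\rho(q')(i)\quad\text{whenever } i \text{ maximizes } q-q'.\tag{2.2}$$
Comparing any $q$ with the vector in (F2) by means of (2.2) gives Odoni's bounds [12]:
$$\min_i h_\rho(q)(i)\le\lambda(\rho)\le\max_i h_\rho(q)(i).\tag{2.3}$$
Taking $q\in\mathcal Q$ shows that
$$\lambda(\rho)\ \text{ lies between }\ t_{\min}(r^*-\rho)\ \text{ and }\ t_{\max}(r^*-\rho).\tag{2.4}$$

### 2.2 The Algorithm

At step $n$, the *greedy action* at a state $s$ is the first maximizer of $Q_n(s,\cdot)$ in a fixed ordering of $\mathcal A(s)$. If the current state $S_n$ has more than one action, then with probability $\varepsilon_n$ the step is *exploratory*, and $A_n$ is drawn uniformly from the other actions. In all remaining cases $A_n$ is the greedy action. Set $G_n=0$ on exploratory steps and $G_n=1$ otherwise, and let $X_n=(S_n,A_n)$.

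After observing $(S_{n+1},\tau_{n+1},R_{n+1})$, SMART changes one entry of the table:
$$Q_{n+1}(X_n)=Q_n(X_n)+\alpha_n\big(R_{n+1}-\rho_n\tau_{n+1}+v_{Q_n}(S_{n+1})-Q_n(X_n)\big),\tag{2.5}$$
where
$$\rho_n=\frac{\sum_{l<n}G_lR_{l+1}}{\sum_{l<n}G_l\tau_{l+1}}\tag{2.6}$$
and $\rho_n=0$ while the denominator is zero. In the published algorithm, $Q_0=0$ and $\alpha_n$ is a deterministic function of $n$.

Throughout, $\varepsilon_n\in(0,1)$ is deterministic, nonincreasing, and tends to zero. We write
$$\bar\varepsilon_n=\tfrac1n\textstyle\sum_{l<n}\varepsilon_l,\qquad \alpha_n(i)=\alpha_n\mathbb 1\{X_n=i\}.$$

## 3 Main Results

### 3.1 Failure Under Standard Stepsizes

For $k\ge1$, define an MDP $\mathcal M_k$ with states $z_0,\dots,z_{k-1},y$, and put $z_k=z_0$. Transitions are deterministic. The action *home* comes first in every ordering.

| State | Action | Next state | Reward |
|---|---|---|---|
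| $z_j$ | home | $z_0$ | $0$ |
| $z_j$, $j<k-1$ | next | $z_{j+1}$ | $\mathcal N(-2,1)$ |
| $z_{k-1}$ | next | $z_0$ | $\mathcal N(2k-1,1)$ |
| $z_0$ | detour | $y$ | $\mathcal N(-2,1)$ |
| $y$ | home | $z_0$ | $-10k$ |

This MDP is communicating, and $z_0$ is recurrent under every policy. Choosing *next* at every $z_j$ gives $r^*=1/k$. Always choosing *home* gives rate $0$.

**Theorem 3.1.** *Run SMART from $S_0=z_0$ and $Q_0=0$ in either of the following settings.*

*(a) The MDP is $\mathcal M_1$, and $\alpha_n\in(0,1)$ is deterministic with $\sum_n\alpha_n^2<\infty$.*

*(b) The MDP is $\mathcal M_k$ with $k=\lceil1/(1-\theta)\rceil$, where $\theta\in(1/2,1)$. The stepsize is $\alpha_n=\bar\alpha_m$ if $X_n$ has been visited $m$ times before, where $\bar\alpha_m\in(0,1)$ and $\bar\alpha_m\sim cm^{-\theta}$ with $c>0$. Moreover, $\varepsilon_{2n}/\varepsilon_n\to1$.*

*Then, with positive probability, home is greedy at all states and all times, and $\rho_n\to0<r^*$.*

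*If $\sum_n\alpha_n\varepsilon_n=\infty$ in (a), and always in (b), then a.s. on this event $Q_n(z_0,\mathrm{home})\to\infty$ and*
$$\textstyle\sum_n\alpha_n(i)=\infty,\qquad\sum_n\alpha_n(i)^2<\infty\qquad\text{for all } i\in\mathcal I.$$

The last two conditions suffice for discounted Q-learning to converge [16], so the failure is not caused by too little learning. In (b), exploration decays slowly enough that every pair of every communicating SMDP is visited infinitely often (cf. Lem. 4.6).

**Remark 3.1.** Informally, each detour in $\mathcal M_1$ adds a reward of $-10$ to the numerator of (2.6). Thus $\rho_n\approx-5\varepsilon_n$ for slowly decreasing $\varepsilon_n$, and the greedy entry climbs by about $5\alpha_n\varepsilon_n$ per step. The better action is updated with probability $\varepsilon_n/2$, so it keeps pace only when its expected temporal-difference error is about $10$. Its true advantage is $1$. Its entry therefore stays about $9$ below the greedy one, however small $\varepsilon_n$ becomes. ∎

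Failure also occurs when every policy is irreducible.

**Proposition 3.1.** *Let two states $x,y$ alternate deterministically. At $x$, the first action, low, pays $20$, and the second, high, pays $\mathcal N(21,1)$. The only action at $y$ pays $-20$. Let $\alpha_n\in(0,1)$ be deterministic and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$, and let $\sum_n\varepsilon_n=\infty$. From $S_0=x$ and $Q_0=0$, with positive probability, low is greedy at all times and $\rho_n\to0<r^*=1/2$.*

### 3.2 Convergence Under Elapsed-Time Stepsizes

Fix deterministic numbers $\gamma_n>0$, and let $u_n=\sum_{l<n}\gamma_l$. Let $n'$ be the last step before $n$ at which the pair $X_n$ was used, with $n'=-1$ if there is none. Define
$$\alpha_n=\min\{1,\ u_{n+1}-u_{n'+1}\}.\tag{3.1}$$
This requires one time stamp per entry and leaves (2.5)–(2.6) unchanged. Accounting for the time between updates is a familiar device in asynchronous stochastic approximation [10, Chap. 12]. Its role here is to give all entries the same update rate while their frequencies vanish or change abruptly.

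**Assumption 3.1.**

- (i) $\sum_n\gamma_n=\infty$, and $\gamma_n=O(n^{-\theta})$ for some $\theta\in(1/2,1]$.
- (ii) $\varepsilon_n\ge cn^{-b}$ for $n\ge1$, where $c,b>0$ and $(|\mathcal S|+1)b<\theta-1/2$.
- (iii) Either $n\gamma_n\to\infty$ or $t_{\min}=t_{\max}$.

**Theorem 3.2.** *Under Assums. 2.1 and 3.1, SMART with stepsizes (3.1) and any $Q_0$ satisfies, a.s.:*

*(i) $|\rho_n-r^*|=O(\bar\varepsilon_n)$;*

*(ii) the distance from $Q_n$ to $\mathcal Q$ tends to zero;*

*(iii) for all large $n$, every stationary policy that is greedy for $Q_n$ is optimal.*

Since $\mathcal Q$ is invariant under adding constants, part (ii) allows $Q_n$ to drift. The next theorem determines when drift is excluded, and it shows that the rate in part (i) is attained.

**Theorem 3.3.** *Let the conditions of Thm. 3.2 hold.*

*(i) If $\sum_n\gamma_n\bar\varepsilon_n<\infty$, then $Q_n$ converges a.s. to a single, path-dependent point of $\mathcal Q$.*

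*(ii) In $\mathcal M_1$, a.s. $r^*-\rho_n\sim\frac{11}2\bar\varepsilon_n$. If also $\sum_n\gamma_n\bar\varepsilon_n=\infty$, then $Q_n(z_0,\mathrm{next})\to\infty$ a.s.*

**Example 3.1.** The schedule
$$\gamma_n=\frac{\ln(n+3)}{n+3},\qquad\varepsilon_n=\frac1{\ln^3(n+3)}$$
satisfies Assum. 3.1 for every SMDP and has $\sum_n\gamma_n\bar\varepsilon_n<\infty$. The same $\varepsilon_n$ is admissible in both settings of Thm. 3.1. Hence the choice of stepsize alone separates convergence from failure. ∎

## 4 Proofs

### 4.1 Proofs of Theorem 3.1 and Proposition 3.1

#### 4.1.1 A Barrier Lemma

Write $g_n\succeq0$ if there is a convergent series $\sum_n c_n$ with $g_n\ge c_n$ for all large $n$.

**Lemma 4.1.** *Suppose that $W_{n+1}\ge\min\{W_n,\ell\}+g_n$ for $n\ge n_0$, where $g_n\succeq0$. For each $\eta>0$ there is $m_0$, depending only on $\eta$, $n_0$, and $(g_n)_{n\ge n_0}$, such that*
$$W_n\ge\min\{W_m,\ell\}-\eta\qquad\text{for all }n\ge m\ge m_0 .$$
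*If also $\sum_ng_n=\infty$, then $\liminf_nW_n\ge\ell$.*

*Proof.* Choose $m_0\ge n_0$ so that every sum of consecutive $g_l$ with indices at least $m_0$ is at least $-\eta$. By induction, for $n>m\ge m_0$,
$$W_n\ge\min\Big\{W_m+\sum_{l=m}^{n-1}g_l,\ \ \ell+\min_{m\le j<n}\sum_{l=j}^{n-1}g_l\Big\}.$$
Both claims follow. ∎

#### 4.1.2 The Frozen Process

If $\sum_n\varepsilon_n<\infty$, then with positive probability no step is exploratory. On that event $Q_n\equiv0$ and $\rho_n\equiv0$, which proves Thm. 3.1. So assume $\sum_n\varepsilon_n=\infty$.

Define the *frozen process* by running (2.5)–(2.6) with *home* treated as greedy, whatever the table says. This applies both to action selection and to the term $v_{Q_n}(S_{n+1})$. Driven by the same randomness, the frozen process and SMART coincide as long as *home* is in fact greedy everywhere. It suffices to show that this holds forever in the frozen process with positive probability.

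In the frozen process, $(X_n)$ is a time-inhomogeneous Markov chain. We generate the Gaussian noises from one i.i.d. sequence per pair, independent of this chain, and write $\xi_{n+1}=R_{n+1}-r_{X_n}$. Since $\sum_n\alpha_n(i)^2<\infty$, each series $\sum_n\alpha_n(i)\xi_{n+1}$ converges a.s.

Put $\omega_n=-\rho_n$, $V_n=Q_n(z_0,\mathrm{home})$, and $\Delta V_n=V_{n+1}-V_n$. The only nonzero rewards counted in (2.6) are those at $y$, so $0\le\omega_n\le10k$. Hence, by induction,
$$\Delta V_n=\alpha_n(z_0,\mathrm{home})\,\omega_n\ge0,\qquad Q_n(z_j,\mathrm{home})\ge0,\qquad Q_n(y,\mathrm{home})\le V_n.\tag{4.1}$$
The *home* entries and $\omega_n$ are functions of the chain alone. Since exploratory steps have frequency zero, $\omega_n\to0$ a.s.

Let $\mu_n(i)=\mathbb P(X_n=i)$ and $i^*=(z_{k-1},\mathrm{next})$. Note that $\mu_n(z_0,\mathrm{home})\to1$.

**Lemma 4.2.** *For deterministic $w_n$ with $\sum_nw_n^2<\infty$, the series $\sum_nw_n(\mathbb 1\{X_n=i\}-\mu_n(i))$ converges a.s.*

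*Proof.* Let $Y_n=\mathbb 1\{X_n=i\}-\mu_n(i)$. From every state, the next state is $z_0$ with probability at least $1-\varepsilon_0$. A coupling therefore gives
$$|\mathbb E[Y_n\mid X_0,\dots,X_m]|\le\varepsilon_0^{\,n-m-1}\qquad(n>m).$$
Put $Z_m=\sum_{n>m}w_n\mathbb E[Y_n\mid X_0,\dots,X_m]$. By Young's convolution inequality, $|Z_m|$ has a deterministic square-summable bound. The variables $w_mY_m+Z_m-Z_{m-1}$ are thus martingale differences with summable variances, and $Z_m\to0$. ∎

**Lemma 4.3.** *In the frozen process, a.s., every pair is visited infinitely often, and*

*(i) $\Delta V_n-(2k+1)\alpha_n(i^*)\succeq0$;*

*(ii) $Q_n(z_j,\mathrm{home})-V_n\to0$ for $0\le j<k$.*

*Proof. Setting (a).* Here $k=1$, so (ii) is trivial. At least one of any two consecutive states is $z_0$. By the conditional Borel–Cantelli lemma, every pair is visited infinitely often, and the number of detours before step $n$ is asymptotic to
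$$\tfrac12\textstyle\sum_{l<n}\varepsilon_l\mathbb 1\{S_l=z_0\}\ \ge\ n\varepsilon_n/4.$$
So $\omega_n\ge2\varepsilon_n$ eventually, and then
$$\Delta V_n-3\alpha_n(i^*)\ge\alpha_n\big(2\varepsilon_n\mathbb 1\{X_n=(z_0,\mathrm{home})\}-3\,\mathbb 1\{X_n=i^*\}\big).$$
Since $\mu_n(i^*)\le\varepsilon_n/2$, the right side has nonnegative mean for large $n$. Lemma 4.2 gives (i).

*Setting (b).* The sequence $\varepsilon_n$ is slowly varying. Induction along the states gives
$$\mu_n(z_j,\mathrm{next})\sim\tfrac12\varepsilon_n^{j+1},\qquad \mu_n(z_j,\mathrm{home})\sim\tfrac12\varepsilon_n^{j}\quad(j\ge1),$$
and $\mu_n(z_0,\mathrm{detour})\sim\mu_n(y,\mathrm{home})\sim\varepsilon_n/2$.

By Lem. 4.2 with $w_n=n^{-3/4}$ and Kronecker's lemma, the number of visits to $i$ before $n$ is $\sum_{l<n}\mu_l(i)+o(n^{3/4})$. By Karamata's theorem this is asymptotic to $n\mu_n(i)$. Therefore
$$\omega_n\sim5k\varepsilon_n,\qquad\alpha_n(i)=(1+o(1))\,c\,(n\mu_n(i))^{-\theta}\,\mathbb 1\{X_n=i\}.$$
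The deterministic weights here are square-summable because $\theta>1/2$.

Write $a_n\approx m_n$ if $a_n-(1-\eta)m_n\succeq0$ and $(1+\eta)m_n-a_n\succeq0$ for every $\eta>0$. Lemma 4.2 yields
$$\alpha_n(i)\approx cn^{-\theta}\mu_n(i)^{1-\theta},\qquad\Delta V_n\approx5k\,cn^{-\theta}\varepsilon_n.\tag{4.2}$$
Since $k(1-\theta)\ge1$, eventually $\mu_n(i^*)^{1-\theta}\le\varepsilon_n$. As $2k+1<5k$, this proves (i).

For (ii), fix $1\le j<k$, and put $i=(z_j,\mathrm{home})$ and $Z_n=Q_n(i)-V_n$. Then
$$Z_{n+1}=(1-\alpha_n(i))Z_n+\alpha_n(i)\omega_n-\Delta V_n .$$
Because $\omega_n\to0$, $\Delta V_n\ge0$, and $\sum_n\alpha_n(i)=\infty$, we have $\limsup_nZ_n\le0$. For $\eta>0$, we also have
$$Z_{n+1}\ge\min\{Z_n,-\eta\}+\eta\alpha_n(i)-\Delta V_n .$$
Now $j(1-\theta)<1$, so $\varepsilon_n=o(\mu_n(i)^{1-\theta})$. By (4.2), $\eta\alpha_n(i)-\Delta V_n\succeq0$, and these terms sum to $+\infty$. Lemma 4.1 gives $\liminf_nZ_n\ge-\eta$. ∎

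#### 4.1.3 Completing the Proofs

*Proof of Thm. 3.1.* Fix a pair $i$ whose action is not *home*, let $s'$ be its next state, and put $W_n=V_n-Q_n(i)$. Then
$$W_{n+1}=(1-\alpha_n(i))W_n+\Delta V_n-\alpha_n(i)\big(r_i+\xi_{n+1}+\omega_n+Q_n(s',\mathrm{home})-V_n\big).$$
By (4.1) and Lem. 4.3(ii), eventually $\omega_n+Q_n(s',\mathrm{home})-V_n\le1$. From then on,
$$W_{n+1}\ge\min\{W_n,1\}+g_n,\qquad g_n=\Delta V_n-\alpha_n(i)(r_i+2+\xi_{n+1}).$$
If $i\ne i^*$, then $r_i+2=0$, so $g_n\succeq0$. If $i=i^*$, the same holds by Lem. 4.3(i).

Let $\mathcal G$ be generated by the chain and all noises except the first noise of each non-*home* pair. By Lem. 4.1, there is a $\mathcal G$-measurable time $m$, later than all first visits, with two properties:

- If $V_m-Q_m(i)\ge1$ for a non-*home* pair $i$, then $V_n-Q_n(i)\ge1/2$ for all $n\ge m$.
- $Q_n(z_j,\mathrm{home})\ge V_n-1/4$ for all $j$ and all $n\ge m$.

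After the first visit to a non-*home* pair $i$, its entry is a $\mathcal G$-measurable quantity plus a $\mathcal G$-measurable multiple of its first noise. The multiple is positive because all stepsizes lie in $(0,1)$. So there is a finite $\mathcal G$-measurable $H$ such that, if all first noises are below $-H$, each such entry is at most $-1$ from its first update through time $m$. The first noises are Gaussian and independent of $\mathcal G$, so this event has positive probability.

On this event, *home* is greedy through time $m$ by (4.1), since entries not yet updated are zero. It is greedy afterwards by the two properties above. Thus SMART coincides with the frozen process, and $\rho_n\to0$.

The final assertions follow from (4.2) in setting (b). In setting (a), they follow from Lem. 4.2, since eventually $\omega_n\ge2\varepsilon_n$ and $\mu_n(i)\ge\varepsilon_n/3$ for all $i$. ∎

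**Remark 4.1.** The reward noise serves only to enter the trap from $Q_0=0$. Suppose instead that the non-*home* entries start at $-H$, and that $\sum_n\varepsilon_n=\infty$. The time $m$ does not depend on $H$. The same proof then shows that the failure probability tends to one as $H\to\infty$, even with deterministic rewards. ∎

*Proof of Prop. 3.1.* Freeze *low* as the greedy action. Let $E_m$ indicate that step $2m$ is exploratory, and let $N_n$ count the exploratory steps before $n$. For $n\ge2$,
$$\omega_n:=-\rho_n=\frac{20\,(N_n-\mathbb 1\{n\text{ odd}\})}{n-N_n},$$
and a.s. $N_n\sim\sum_{2m<n}\varepsilon_{2m}\ge n\varepsilon_n/2$. Hence $\omega_n\to0$, and eventually $\omega_n\ge9\varepsilon_n$.

Let $U_n=Q_n(x,\mathrm{low})$, let $Y_n$ be the entry at $y$, and put $d_n=U_n-Y_n-20$. A greedy step at $x$ adds $\alpha_n(\omega_n-d_n)$ to $U_n$. A step at $y$ adds $\alpha_n(\omega_n+d_n)$ to $Y_n$. In both cases,
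$$|d_{n+1}|\le(1-\alpha_n)|d_n|+\alpha_n|\omega_n|,$$
while exploratory steps leave $d_n$ unchanged. So $d_n\to0$.

Put $V_n=U_n-d_n/2=(U_n+Y_n+20)/2$. For large $m$,
$$2(V_{2m+2}-V_{2m})\ge\alpha_{2m}\big(9\varepsilon_{2m}(1-E_m)-E_m\big)+(\alpha_{2m+1}d_{2m+1}-\alpha_{2m}d_{2m}).$$
The last term is $O(\alpha_{2m}-\alpha_{2m+1}+\alpha_{2m}^2)$ and hence summable.

The target for *high* at step $2m$ is $V_{2m}+1+\xi_{2m+1}+o(1)$. So $W_m=V_{2m}-Q_{2m}(x,\mathrm{high})$ eventually satisfies
$$W_{m+1}\ge\min\{W_m,1\}+g_m,\qquad g_m=V_{2m+2}-V_{2m}-\alpha_{2m}E_m(3+\xi_{2m+1}).$$
Up to the terms of convergent series, $g_m$ is at least $\alpha_{2m}\varepsilon_{2m}\big(\frac92(1-\varepsilon_{2m})-\frac72\big)$. Thus $g_m\succeq0$.

Restrict to the event $E_0=1$ and take the first reward sufficiently negative, as in the preceding proof. Lemma 4.1 and the relation $U_{2m+1}=U_{2m+2}=V_{2m+2}+o(1)$ then give $Q_n(x,\mathrm{high})<U_n$ for all $n\ge1$. ∎

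### 4.2 Proof of Theorem 3.2

We first study the value dynamics modulo constants and relate the iterates to them. We then close the scalar feedback loop for $\rho_n$. The separation of timescales follows the approach of [4], and $\lambda(\rho)$ is the parametric function of fractional programming [8].

#### 4.2.1 Separating the Constant Direction

Let $\Phi^\rho_u$ and $\Phi^o_u$ be the flows of $\dot x=h_\rho(x)$ and $\dot x=h^o(x)$. Part (i) below extends the decomposition in [19, Lem. 4.4] to inputs that need not be constant vectors. For a constant-vector input, it says that the solution is simply translated.

**Lemma 4.4.**

*(i) Let $\dot x=h_\rho(x)+w(u)$ with $w$ piecewise continuous. For every $q$, all components of $x(u)-\Phi_u^\rho(q)$ lie between*
$$\min(x(0)-q)+\int_0^u\min w\qquad\text{and}\qquad\max(x(0)-q)+\int_0^u\max w .$$
*The same holds for $h^o$ and $\Phi^o$.*

*(ii) There is $K_0$ with $\operatorname{sp}(\Phi_u^o(q))\le\operatorname{sp}(q)/4$ for all $q$ and all $u\ge K_0$.*

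*(iii) For each $B$, $\operatorname{sp}(h_\rho(\Phi_u^\rho(q)))\to0$ as $u\to\infty$, uniformly over $|\rho|\le B$ and $\operatorname{sp}(q)\le B$.*

*(iv) The set $\mathcal Q_0=\{q\in\mathcal Q:\min q=0\}$ is compact.*

*Proof.* By (2.2), the upper right derivative of $\max(x(u)-\Phi_u^\rho(q))$ is at most $\max w(u)$. The minimum is treated in the same way, which proves (i). In particular, the flows commute with translations and are nonexpansive in span.

By (F3) and (F4), $\operatorname{sp}(\Phi^o_u(q))\to0$, and by (i) this quantity is nonincreasing. Dini's theorem makes the convergence uniform on $\{\min q=0,\ \max q=1\}$. Positive homogeneity gives (ii).

Apply (F4) to the map $q\mapsto q+h_\rho(q)-\lambda(\rho)\mathbf 1$, whose flow is $\Phi^\rho_u-\lambda(\rho)u\mathbf 1$. This gives pointwise convergence in (iii). By (i), $\operatorname{sp}(\Phi^\rho_{u+s}(q)-\Phi^\rho_u(q))$ is nonincreasing in $u$. Dividing by $s$ and letting $s\downarrow0$ shows that the quantity in (iii) is nonincreasing too. It is continuous in $(q,\rho)$, so Dini's theorem applies again.

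Finally, each $q\in\mathcal Q$ is an equilibrium of $\dot x=h^o(x)+r-r^*t$. By (i) and (ii),
$$\operatorname{sp}(q)\le\operatorname{sp}(q)/4+K_0\operatorname{sp}(r-r^*t).$$
So the closed set $\mathcal Q_0$ is bounded. ∎

#### 4.2.2 Sample-Path Estimates

From here on, statements hold a.s., and the constants $C$ and those in $O(\cdot)$ may depend on the sample path. Note that $\bar\varepsilon_n$ is nonincreasing and $n^{-b}=O(\bar\varepsilon_n)$.

We repeatedly use the following consequence of martingale convergence and Kronecker's lemma, valid because $b<1/2$:

**(M)** If martingale differences have conditional variances bounded along the path, their partial sums are $o(n^{1-b})$, hence $o(n\bar\varepsilon_n)$.

For $n\ge1$, define
$$D_n=\sum_{l<n}t_{X_l},\qquad\hat\rho_n=\frac1{D_n}\sum_{l<n}r_{X_l},\qquad\sigma_n=r^*-\hat\rho_n,$$
and set $\hat\rho_0=0$, $\sigma_0=r^*$. The sequence $\hat\rho_n$ is bounded, and $\hat\rho_{n+1}-\hat\rho_n=O(1/n)$.

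**Lemma 4.5.** *There are $O(n\bar\varepsilon_n)$ exploratory steps before $n$. Moreover, $\rho_n-\hat\rho_n=O(\bar\varepsilon_n)$ and $\liminf_n\sigma_n\ge0$.*

*Proof.* The first claim follows from (M). By this claim and (M), the numerator and denominator of (2.6) differ from those of $\hat\rho_n$ by $O(n\bar\varepsilon_n)$. Since $D_n\ge nt_{\min}$, the second claim follows.

For $q\in\mathcal Q$ and $v=v_q$, the optimality equation gives
$$r^*t_{X_l}-r_{X_l}=[v(S_l)-q(X_l)]+[v(S_{l+1})-v(S_l)]+[P_{X_l}v-v(S_{l+1})].\tag{4.3}$$
The first bracket is nonnegative, the second telescopes, and the third is a bounded martingale difference. Summing over $l<n$ gives $D_n\sigma_n\ge-o(n)$. ∎

Fix $\beta$ with $b|\mathcal S|<\beta<\theta-1/2-b$. Put
$$\Lambda_n=1+\max_{l\le n}\big(|\rho_l|+\operatorname{sp}(Q_l)\big).$$
Write the term multiplying $\alpha_n$ in (2.5) as $h_{\rho_n}(Q_n)(X_n)+\zeta_{n+1}$. Given the history through $X_n$, the noise $\zeta_{n+1}$ has mean zero and variance at most a deterministic multiple of $\Lambda_n^2$.

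**Lemma 4.6.** *For all large $n$, every pair is visited in $[n,n+n^\beta]$. Moreover, uniformly in $n>m\ge1$ and $i\in\mathcal I$,*
$$\sum_{l=m}^{n-1}\alpha_l(i)\zeta_{l+1}=O(m^{-b}\Lambda_n).\tag{4.4}$$

*Proof.* From any state, some sequence of at most $|\mathcal S|$ actions has positive probability of ending with the use of a given pair $i$. For large $n$, each available action at a step in $[n,2n]$ has conditional probability at least $c'n^{-b}$.

So each block of $|\mathcal S|$ such steps visits $i$ with conditional probability at least $c''n^{-b|\mathcal S|}$. The probability of missing $i$ throughout $[n,n+n^\beta]$ is at most $\exp(-c'''n^{\beta-b|\mathcal S|})$. Here $c',c'',c'''$ are positive deterministic constants. The Borel–Cantelli lemma gives the first claim.

It follows that $\alpha_n=O(n^{\beta-\theta})$, so $\sum_n(n^b\alpha_n)^2<\infty$. Hence the martingale series $\sum_l l^b\alpha_l(i)\zeta_{l+1}/\Lambda_l$ converges. Abel summation, first with the decreasing weights $l^{-b}$ and then with the nondecreasing weights $\Lambda_l$, yields (4.4). ∎

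Put $\hat\rho(u)=\hat\rho_l$ for $u\in[u_l,u_{l+1})$. Let $x^m$ solve
$$\dot x=h_{\hat\rho(u)}(x),\qquad x(u_m)=Q_m .$$

**Lemma 4.7.** *Fix $K>0$. Uniformly over large $m$ and $n\ge m$ with $u_n-u_m\le K$,*
$$Q_n-Q_m=\sum_{l=m}^{n-1}\gamma_lh_{\hat\rho_l}(Q_l)+O(\bar\varepsilon_m\Lambda_n),\tag{4.5}$$
$$\|Q_n-x^m(u_n)\|=O(\bar\varepsilon_m\Lambda_n).\tag{4.6}$$

*Proof.* Fix $i$. Let $l_1<\dots<l_p$ be its visits in $[m,n)$, possibly none, and let $l_0$ be its last visit before $m$. For large $m$ the truncation in (3.1) is inactive, so
$$\alpha_{l_j}=\sum_{l\in(l_{j-1},\,l_j]}\gamma_l.\tag{4.7}$$
By Lem. 4.6, each of these intervals has $\gamma$-mass $O(m^{-b})$. Their union differs from $[m,n)$ by at most two end pieces, which also have mass $O(m^{-b})$. Since $\|h_{\rho_l}(Q_l)\|\le C\Lambda_l$, (4.4) gives
$$\|Q_n-Q_m\|\le C\Lambda_n(u_n-u_m+m^{-b}).$$

Apply this bound to the times $l$ and $l_j$, where $l\in(l_{j-1},l_j]$ and $l\ge m$. It gives $\|Q_{l_j}-Q_l\|=O(m^{-b}\Lambda_n)$. By Lems. 4.5 and 4.6,
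$$|\rho_{l_j}-\hat\rho_l|=O(\bar\varepsilon_m+m^{\beta-1})=O(\bar\varepsilon_m).$$
Thus, by (2.1),
$$h_{\rho_{l_j}}(Q_{l_j})=h_{\hat\rho_l}(Q_l)+O(\bar\varepsilon_m\Lambda_n).$$
Substitute this and (4.7) into the sum of the updates of entry $i$. The end pieces and the noise contribute $O(m^{-b}\Lambda_n)$, which proves (4.5).

By Lem. 4.4(i), $\operatorname{sp}(x^m(u))\le\operatorname{sp}(Q_m)+CK$ on $[u_m,u_n]$. So $\|\dot x^m\|\le C\Lambda_n$ there. The points $x^m(u_l)$ therefore satisfy the analogue of (4.5) with error $O(m^{-\theta}\Lambda_n)$. The discrete Gronwall inequality gives (4.6). ∎

**Lemma 4.8.** *We have $\sup_n\Lambda_n<\infty$ and $h_{\hat\rho_n}(Q_n)-\lambda(\hat\rho_n)\mathbf 1\to0$.*

*Proof.* For large $n$, choose $m$ with $u_n-u_m\in[K_0,K_0+1]$; then $m\to\infty$ with $n$. The function $x^m$ solves $\dot x=h^o(x)+w$ with $w$ bounded. Lemma 4.4(i, ii) and (4.6) give
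$$\operatorname{sp}(Q_n)\le\tfrac14\operatorname{sp}(Q_m)+C+o(1)\Lambda_n .$$
Since $\rho_n$ is bounded, there is $n_0$ such that $\Lambda_n\le\max\{\Lambda_{n_0},\ \Lambda_n/2+C\}$ for all $n\ge n_0$. So $\Lambda_n$ is bounded.

Now fix any $K$, and choose $m$ with $u_n-u_m\in[K,K+1]$. The function $x^m$ also solves $\dot x=h_{\hat\rho_n}(x)+(\hat\rho_n-\hat\rho(u))t$. By Lem. 4.4(i),
$$\operatorname{sp}\big(x^m(u_n)-\Phi^{\hat\rho_n}_{u_n-u_m}(Q_m)\big)\le(K+1)(t_{\max}-t_{\min})\max_{m\le l\le n}|\hat\rho_n-\hat\rho_l| .$$
If $t_{\min}=t_{\max}$, the right side is zero. Otherwise $l\gamma_l\to\infty$, so $\sum_{l=m}^{n-1}1/l\to0$, and the right side tends to zero.

By (2.1) and (4.6), $\limsup_n\operatorname{sp}(h_{\hat\rho_n}(Q_n))$ is at most the supremum of the quantity in Lem. 4.4(iii) over $u\ge K$, for a bound $B$ independent of $K$. Let $K\to\infty$ and use (2.3). ∎

#### 4.2.3 Self-Regulation of the Rate Estimate

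The next lemma shows that the agent earns, on average, the surplus $\lambda(\hat\rho_n)$ per step. By (2.4), this surplus has the sign of $r^*-\hat\rho_n$. This sign property takes the place of the monotonicity under translation assumed in [19].

**Lemma 4.9.** *$\hat\rho_n\to r^*$.*

*Proof.* Let $\tilde Q_l=Q_l-(\min Q_l)\mathbf 1$ and $v_l=v_{\tilde Q_l}$. These sequences are bounded. By Lem. 4.8,
$$\begin{aligned}r_{X_l}-\hat\rho_lt_{X_l}={}&\lambda(\hat\rho_l)+o(1)+[\tilde Q_l(X_l)-v_l(S_l)]\\&+[v_l(S_l)-v_l(S_{l+1})]+[v_l(S_{l+1})-P_{X_l}v_l].\end{aligned}$$
Each bracket sums to $o(n)$ over $l<n$. The first vanishes except on exploratory steps. The second telescopes up to $\sum_{l<n}\|v_{l+1}-v_l\|$, and $\|v_{l+1}-v_l\|\to0$ by (4.5). The third is covered by (M). Therefore
$$D_n\sigma_n=\sum_{l<n}(r^*t_{X_l}-r_{X_l})=\sum_{l<n}\big(\sigma_lt_{X_l}-\lambda(\hat\rho_l)\big)+o(n).$$

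Let $\bar\sigma=\limsup_n\sigma_n$, which is finite and nonnegative. Since $\liminf_n\sigma_n\ge0$, (2.4) gives $\lambda(\hat\rho_l)\ge t_{\min}\sigma_l-o(1)$. So the $l$th summand on the right is at most
$$(1-t_{\min}/t_{\max})\,\bar\sigma\,t_{X_l}+o(1).$$
Dividing by $D_n$ yields $\bar\sigma\le(1-t_{\min}/t_{\max})\bar\sigma$. Hence $\bar\sigma=0$. ∎

*Proof of Thm. 3.2.* By Lems. 4.8 and 4.9, $h_{r^*}(Q_n)\to0$. Every limit point of the bounded sequence $\tilde Q_n$ thus lies in $\mathcal Q_0$. This proves (ii).

For each $q\in\mathcal Q_0$, choose $\delta_q>0$ so that $\operatorname{sp}(Q-q)<\delta_q$ implies that every maximizing action of $Q$ also maximizes $q$. By Lem. 4.4(iv), finitely many of the open sets $\{Q:\operatorname{sp}(Q-q)<\delta_q/2\}$ cover $\mathcal Q_0$. Call their centers $q^1,\dots,q^J$. For all large $n$, $Q_n$ lies in one of these sets. Together with (F1), this proves (iii).

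For (i), let $n_j=\min\{n:u_n\ge j\}$, and call $[n_j,n_{j+1})$ the $j$th epoch. Assign to it the first center whose set contains $Q_{n_j}$, or $q^1$ if there is none. This center is known at the start of the epoch. By (4.5) and $h_{\hat\rho_l}(Q_l)\to0$,
$$\max_{n_j\le n\le n_{j+1}}\|Q_n-Q_{n_j}\|\to0 .$$
So in all late epochs, every greedy action maximizes the assigned center.

Sum (4.3) over $l<n$, using the assigned center in each epoch. Apart from a finite initial segment, the first bracket is nonzero only on exploratory steps, so it contributes $O(n\bar\varepsilon_n)$. The second contributes $O(1)$ per epoch, and there are at most $u_n+1=O(n^{1/2})$ epochs. The third contributes $o(n\bar\varepsilon_n)$ by (M). Thus
$$|\hat\rho_n-r^*|=O(\bar\varepsilon_n),\tag{4.8}$$
and Lem. 4.5 gives (i). ∎

### 4.3 Proof of Theorem 3.3

(i) The function $x^m$ solves $\dot x=h_{r^*}(x)+(r^*-\hat\rho(u))t$, and each $q\in\mathcal Q$ is a fixed point of $\Phi^{r^*}$. By Lem. 4.4(i), (4.6), and (4.8), for all large $j$,
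$$\|Q_n-q\|\le\|Q_{n_j}-q\|+C\bar\varepsilon_{n_j}\qquad(n_j\le n\le n_{j+1},\ q\in\mathcal Q),\tag{4.9}$$
with $C$ independent of $q$.

For large $j$ we have $u_{n_j}-u_{n_{j-1}}\ge1/2$, and hence
$$\bar\varepsilon_{n_j}\le2\sum_{l=n_{j-1}}^{n_j-1}\gamma_l\bar\varepsilon_l .$$
The errors in (4.9) are therefore summable. So $(Q_{n_j})$ is bounded, and by Thm. 3.2(ii) it has a limit point $q_\infty\in\mathcal Q$. Iterate (4.9) with $q=q_\infty$, starting from an arbitrarily late $j$ for which $Q_{n_j}$ is arbitrarily close to $q_\infty$. This gives $Q_n\to q_\infty$.

(ii) In $\mathcal M_1$, $r^*=1$, and *next* is eventually greedy by Thm. 3.2(iii). From then on, the steps counted in (2.6) have mean reward $1$ at $z_0$ and reward $-10$ at $y$. By the conditional Borel–Cantelli lemma and $\varepsilon_n\to0$, the number of visits to $y$ before $n$ is asymptotic to $n\bar\varepsilon_n/2$. With (M), this gives $1-\rho_n\sim\frac{11}2\bar\varepsilon_n$.

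Let $i^*=(z_0,\mathrm{next})$. Since this pair returns to $z_0$ and $v_{Q_n}(z_0)\ge Q_n(i^*)$,
$$Q_{n+1}(i^*)-Q_n(i^*)\ge\alpha_n(i^*)(1-\rho_n)+\alpha_n(i^*)(R_{n+1}-1).$$
The second terms form a convergent series. For the first terms, note that $\bar\varepsilon_n\ge\bar\varepsilon_l/2$ when $n/2\le l\le n$. By (4.7) and Lem. 4.6, $\sum_l\gamma_l\bar\varepsilon_l=\infty$ therefore implies $\sum_n\alpha_n(i^*)\bar\varepsilon_n=\infty$. Hence $Q_n(i^*)\to\infty$. ∎

## 5 Discussion

SMART, as published, can fail because its rate estimate has a bias of the same order as the update rate of its exploratory entries. Reducing exploration shrinks both together. Elapsed-time stepsizes confine the resulting drift to the constant direction, and the original update equations then converge in every finite communicating SMDP.

Some stepsize rules remain undecided. Theorem 3.1(b) does not cover harmonic visit-count stepsizes, and its examples are not irreducible under every policy. We also do not know whether the condition $n\gamma_n\to\infty$ is necessary when the mean holding times differ.
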